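\documentclass[11pt]{article}
\usepackage[margin=2.55cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\K}{\mathcal K}
\newcommand{\D}{\mathcal D}
\newcommand{\HH}{\mathcal H}
\newcommand{\Sz}{\mathfrak S}
\newcommand{\eps}{\varepsilon}
\newcommand{\tg}{\widetilde g}
\DeclareMathOperator{\sech}{sech}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\bfseries The Identification Horizon of Completely Monotone Memory:\\
A Szeg\H{o} Law for the Branching Ratio\\
and the Frontier of Certifiable Network Stability}
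\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learned memory operator can be stable by construction while the system that
produced its training data is unstable. We determine, with exact asymptotic
constants, how much a finite observation window says about the stability of
the system itself. We consider linear Volterra networks whose completely
monotone kernels have bounded mass and relaxation rates at least a known
$\theta$. The solution operator is known to precision $\eps\to0$ on a fixed
window $[0,T]$. The answers depend on $T$ and $\eps$ through the single length
$\ell=\sqrt{2T\log(1/\eps)/\pi}$. For fixed $\theta>0$ and every scalar kernel
whose branching ratio $\rho$ is below the mass bound, the extreme branching
ratios compatible with the data are $\rho\pm(2\Sz+o(1))e^{-2\ell\sqrt\theta}$.
Here $\Sz\ge0$ is a Szeg\H{o} geometric mean of the relaxation spectrum, and no
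regularity is assumed. For the fractional atom of order $\alpha$ and tempering
$\theta$, $\Sz=\rho\sin\pi\alpha$. For undirected networks, the smallest
stability margin that can always be certified is
$(1+o(1))\sech^2(\ell\sqrt\theta)$, uniformly in the number of nodes and in
bounded $\theta>0$. For untempered power-law kernels whose spectral density has
a polynomial lower bound, we find the exact constant in the branching mass that
can be removed without detection. The two tempered laws also govern scalar
inference from $n$ noisy trajectories or $n$ independent Hawkes records, with
$\eps=n^{-1/2}$. At fixed $\theta$, certifying a small margin $m$ then takes
$\log n\sim\pi\log^2(1/m)/(4\theta T)$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The fractional Laplace neural operator of Herrera-Mar\'in \cite{flno} is built
around hereditary network dynamics whose intensity block has the form
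\begin{equation}
\label{eq:volterra}
\lambda'(t)=-c\lambda(t)+c\int_0^t g(t-v)\lambda(v)\,dv+f(t),
\qquad \lambda(0)=0.
\end{equation}
We have absorbed the excitation matrix into the completely monotone kernel
$g$. For nonnegative excitation, the system is stable exactly when the
branching ratio $\rho$, the spectral radius of $\int_0^\infty g$, is less than
one. The architecture of \cite{flno} keeps the learned value of $\rho$ below one
for every choice of weights.

That guarantee concerns the model. In the applications of \cite{flno}, to
aftershocks and epidemics, the question is whether the \emph{observed system}
is subcritical. The benchmark in that paper shows that the two can differ: a
positive rational model with in-window error $0.038\%$ reports $\rho=0.885$
when the truth is $0.97$. This raises two questions that do not depend on any
architecture. Which branching ratios are compatible with a given window and
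precision? How close to criticality can a network be and still be certified
stable from such data?

We answer both. Write $g$ as a mixture of exponentials with rates $\theta+s$,
$s\ge0$, and take the cosine transform of the mixing measure in the variable
$\sqrt s$. Data of precision $\eps$ on $[0,T]$ constrain a smoothed version of
this transform up to $2\ell-o(1)$, where
\begin{equation}
\label{eq:ell}
\ell=\sqrt{\frac{2T}{\pi}\log\frac1\eps}.
\end{equation}
Oscillations of the mixing measure at frequency $2\ell+o(1)$, on the other hand,
can be hidden from the data. We call $\ell$ the \emph{identification horizon}.
Because the transition has vanishing width, the noisy problem reduces to
extremal problems for band-limited functions, and these have exact solutions.

\subsection{Contributions}

Throughout, $T$ is fixed, $\eps\to0$, all relaxation rates are at least a known
$\theta$, and kernel masses are at most a fixed $M>1$.

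\begin{enumerate}[label=\textbf{C\arabic*.},leftmargin=1.05cm,itemsep=2pt]
\item \textbf{A sharp horizon} (Theorems~\ref{thm:inside}
and~\ref{thm:outside}). We prove the two statements around \eqref{eq:ell}. The
second uses an explicit conformal map.
\item \textbf{A Szeg\H{o} law for each kernel} (Theorem~\ref{thm:szego}). For
fixed $\theta>0$ and any scalar kernel with $\rho<M$, the extreme compatible
branching ratios are $\rho\pm(2\Sz+o(1))e^{-2\ell\sqrt\theta}$. The constant is
explicit. It is positive exactly when the relaxation spectrum satisfies
Szeg\H{o}'s condition on $[\theta,\infty)$. The law extends to fixed irreducible
networks with a different kernel on each edge.
\item \textbf{The certification frontier} (Theorem~\ref{thm:frontier}). For
undirected networks the critical margin is $(1+o(1))\sech^2(\ell\sqrt\theta)$,
uniformly in graph size and in bounded $\theta>0$.
\item \textbf{Untempered memory} (Theorem~\ref{thm:heavy}). Let $\theta=0$, and
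let the spectral density be a power near zero and have a polynomial lower
bound, with $\int_t^\infty g\sim bt^{-\gamma}$. Then the largest mass that can
be removed without detection is asymptotic to $b\,\Gamma(1+\gamma)(2/\ell)^{2\gamma}$.
\item \textbf{Exact statistical constants} (Corollary~\ref{cor:stat}). In the
scalar case, C2 and C3 give the optimal length of honest confidence intervals
and the testing boundary for stability. This holds for adaptively chosen
forcings and for replicated Hawkes records with known baseline.
\end{enumerate}

\subsection{Related work}

\emph{Branching ratios under long memory.} The gap between prediction and
identification is observed numerically in \cite{flno}. For one stationary
Hawkes record of length $T\to\infty$, Herrera-Mar\'in \cite{minimax} obtains the
minimax rate $T^{-\gamma/(2\gamma+1)}$, up to constants, over a class with tail
exponent $\gamma$. The difficulty there is that slow excitation resembles
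immigration. Here the window is fixed and the forcing is known, as in operator
learning, and the difficulty is analytic continuation.

\emph{Extrapolation of completely monotone functions.} The closest result is
due to Brown and Grabovsky \cite{bg}. They prove that the worst-case error at a
fixed time $t>T$ is $\eps^{(2/\pi)\arcsin(T/t)+o(1)}$. Maximizing $e^{-\theta t}$
times this expression over $t$ suggests our exponent $2\ell\sqrt\theta$. The
maximizing time tends to infinity, however, and a logarithmic worst-case
estimate gives neither the prefactor nor its dependence on the kernel. For
finitely many readings, Zhang \cite{zhang} bounds the compatible fraction of
fast rates by moment duality.

\emph{Unseen species.} A logarithmic extrapolation horizon occurs in the work of
Orlitsky, Suresh and Wu \cite{osw}. Risks that are exponential in a square root
of a logarithm occur in the support-size problem of Wu and Yang \cite{wy}.
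Polyanskiy and Wu \cite{pw} study such problems by duality and complex analysis.
Our passage from a modulus of continuity to statistical bounds follows Donoho
and Liu \cite{dl}.

\emph{Classical tools.} The variable $\sqrt s$ and the band-limited extremal
problems come from Krein's theory of strings \cite{dm}. Recovering wave data
from heat data is known as transmutation; see \cite{ez}. We use Szeg\H{o}'s
theorem \cite{simon}, an analytic cutoff in the manner of Havin \cite{havin},
and a Bessel extremal function from Holt and Vaaler \cite{hv}. The logarithmic
scale in C4 is familiar from Tauberian remainder theory \cite{korevaar}.

\subsection{Notation and organization}

We write $Iu(t)=\int_0^tu$ and $L=\log(1/\eps)$. Matrix norms are spectral
norms. Powers on $\D=\C\setminus(-\infty,0]$ are principal. Constants $C$ may
depend on $T,c,M$ and on a fixed upper bound $\theta_0$ for $\theta$; in
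statements about a fixed kernel they may also depend on that kernel. Standard
facts on Hardy spaces can be found in \cite{garnett}.

Section~\ref{sec:model} defines the problem and Section~\ref{sec:horizon} states
the horizon theorems. Sections~\ref{sec:szego}--\ref{sec:heavy} give the three
identification laws, Section~\ref{sec:stat} treats random data, and
Section~\ref{sec:discussion} lists limitations. Longer proofs are in the
appendices.

\section{Memory kernels and finite-window data}
\label{sec:model}

\begin{definition}[Kernel classes]
For $\theta\ge0$, the class $\K_\theta$ consists of the kernels
\[
g(t)=\int_{[0,\infty)}(s+\theta)e^{-(s+\theta)t}\,\nu(ds),
\qquad \nu\ge0,\qquad \rho(g):=\int_0^\infty g=\nu([0,\infty))\le M,
\]
where $\nu(\{0\})=0$ if $\theta=0$. A \emph{network kernel} on $q$ nodes is a
$q\times q$ matrix with entries in $\K_\theta$ such that $G=\int_0^\infty g$
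satisfies $\|G\|\le M$. Its branching ratio $\rho(g)$ is the spectral radius of
$G$. It is \emph{undirected} if $g=g^\top$.
\end{definition}

The class contains the positive rational kernels with rates at least $\theta$
and mass at most $M$. For $\theta>0$ it also contains the fractional atom of
\cite{flno}, normalized to mass $\rho\le M$:
\begin{equation}
\label{eq:atom}
g(t)=\rho\,\theta^{1-\alpha}\frac{t^{-\alpha}e^{-\theta t}}{\Gamma(1-\alpha)},
\qquad
\nu(ds)=\rho\,\theta^{1-\alpha}\frac{\sin\pi\alpha}{\pi}\,
\frac{s^{\alpha-1}}{s+\theta}\,ds,\qquad 0<\alpha<1.
\end{equation}

\begin{definition}[Compatible branching ratios]
The solution operator of \eqref{eq:volterra} is $\mathcal S_gf=R_g*f$, where
$\widehat R_g(\xi)=(\xi+c-c\widehat g(\xi))^{-1}$. Let $d_T(g,\tg)$ be the
operator norm of $\mathcal S_{\tg}-\mathcal S_g$ on $L^2(0,T;\R^q)$. We write
$\rho_-(g,\eps)$ and $\rho_+(g,\eps)$ for the infimum and supremum of $\rho(\tg)$
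over kernels $\tg$ in the same class with $d_T(g,\tg)\le\eps$.
\end{definition}

\begin{lemma}[Operator and kernel distances]
\label{lem:norms}
With constants independent of $q$ and $\theta$,
\[
C^{-1}\sup_{t\le T}\|I^4(\tg-g)(t)\|\le
\sup_{t\le T}\|I^2(R_{\tg}-R_g)(t)\|\le T\,d_T(g,\tg)\le C\int_0^T\|\tg-g\|.
\]
\end{lemma}

\begin{proof}
Since $0\le Ig\le G$ entrywise, $\|Ig\|\le M$. The matrix measure
$B_g=\mathrm{Id}\,\delta_0+c(\mathrm{Id}-Ig)\,dt$ satisfies
$B_g*R_g=R_g*B_g\equiv\mathrm{Id}$, so Gronwall's inequality gives
$\|R_g\|\le e^{c(1+M)T}$ on $[0,T]$. The resolvent identity gives
\[
R_{\tg}-R_g=c\,R_{\tg}*(\tg-g)*R_g,\qquad
B_{\tg}*(R_{\tg}-R_g)*B_g=c\,I^2(\tg-g).
\]
These prove the last and first inequalities. For the middle one, apply
$\mathcal S_{\tg}-\mathcal S_g$ to a constant forcing and integrate.
\end{proof}

\begin{remark}[The choice of norm does not matter]
\label{rem:norms}
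Multiplying $\eps$ by a constant or by a fixed power of $L$ changes $\ell$ by
$o(1)$, which affects none of our asymptotic formulas. We prove every upper
bound under the weak hypothesis
\begin{equation}
\label{eq:weak}
\sup_{t\le T}\|I^4(\tg-g)(t)\|\le\eps,
\end{equation}
and every lower bound with kernels that satisfy
\begin{equation}
\label{eq:strong}
\sup_{0<t\le T}\|\tg(t)-g(t)\|\le\eps.
\end{equation}
By Lemma~\ref{lem:norms}, the results then hold for $d_T$ and for either of
these two distances.
\end{remark}

\section{The identification horizon}
\label{sec:horizon}

The first theorem describes what the data constrain.

\begin{theorem}[Inside the horizon]
\label{thm:inside}
For small $\eps$ there are $X=2\ell-o(1)$ and $\tau>0$, depending only on $T$ and
$\eps$, with the following property. If $0\le\theta\le\theta_0$ and
$g,\tg\in\K_\theta$ satisfy \eqref{eq:weak}, then for all $0\le x\le X$,
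\begin{equation}
\label{eq:inside}
\Big|\cosh(x\sqrt\theta)\big(\rho(\tg)-\rho(g)\big)
-\int\cos(x\sqrt s)\,e^{-\tau(s+\theta)}(\widetilde\nu-\nu)(ds)\Big|
\le e^{-L^{1/13}}.
\end{equation}
The statement is uniform for $T$ in compact subsets of $(0,\infty)$.
\end{theorem}

The second theorem produces invisible perturbations. Let $\HH$ be the space of
functions $A$ that are analytic on $\D$, real on $(0,\infty)$, and such that
$\zeta A(\zeta^2)$ belongs to the Hardy space $H^1(\Re\zeta>0)$. Put
\[
\|A\|_{\HH}=\int_0^\infty|A(-s+i0)|\,ds,\qquad j_A(s)=-\frac1\pi\Im A(-s+i0).
\]
Applying Cauchy's formula to $\zeta A(\zeta^2)$ at the interior point $\sqrt z$
and the exterior point $-\sqrt z$, and subtracting, gives
\begin{equation}
\label{eq:stieltjes}
A(z)=\int_0^\infty\frac{j_A(s)}{s+z}\,ds,\qquad z\in\D.
\end{equation}

\begin{theorem}[Beyond the horizon]
\label{thm:outside}
For small $\eps$ there is a function $W=W_\eps$, analytic on $\D$, continuous up
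to each side of the cut and real on $(0,\infty)$, such that:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=0.85cm]
\item $|W|\le1$ on $\D$;
\item $W(z)e^{2\ell\sqrt z}\to1$ as $\eps\to0$, uniformly on bounded subsets of
$\D$;
\item for every $A\in\HH$,
\[
\sup_{0\le t\le T}\Big|\int_0^\infty e^{-st}j_{AW}(s)\,ds\Big|
\le\eps\,\ell^{-3}\|A\|_{\HH}.
\]
\end{enumerate}
\end{theorem}

Both theorems are proved in Appendix~\ref{app:horizon}. For $\theta>0$ we apply
the second one through the perturbation
\begin{equation}
\label{eq:perturb}
\widetilde\nu(ds)=\nu(ds)+\frac{j_{AW}(s)}{s+\theta}\,ds.
\end{equation}
By \eqref{eq:stieltjes} it changes the mass by $A(\theta)W(\theta)$. By (iii) it
changes the kernel on $(0,T]$ by at most $\eps\ell^{-3}\|A\|_{\HH}$. It remains to
choose $A$ so that $\widetilde\nu\ge0$.

\section{A Szeg\H{o} law for the branching ratio}
\label{sec:szego}

\begin{definition}[Szeg\H{o} mean]
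For $\theta>0$ and $g\in\K_\theta$, let
\[
\mu_\theta(ds)=\frac{\sqrt\theta\,ds}{\pi\sqrt s\,(s+\theta)},\qquad
\Sz(g)=\exp\int_0^\infty\log\frac{d\nu_{\rm ac}}{d\mu_\theta}\,d\mu_\theta,
\]
where $\nu_{\rm ac}$ is the absolutely continuous part of $\nu$ and
$e^{-\infty}=0$.
\end{definition}

The probability measure $\mu_\theta$ is the harmonic measure of $\D$ at $\theta$,
with the two sides of the cut identified. By Jensen's inequality,
$\Sz(g)\le\rho(g)$, with equality exactly when $\nu=\rho\mu_\theta$. This is the
atom \eqref{eq:atom} with $\alpha=1/2$.

\begin{theorem}[Szeg\H{o} law]
\label{thm:szego}
Fix $\theta>0$ and $g\in\K_\theta$ with $\rho(g)<M$. As $\eps\to0$,
\[
\rho_\pm(g,\eps)=\rho(g)\pm\big(2\Sz(g)+o(1)\big)
\exp\Big(-\sqrt{\tfrac{8\theta T}{\pi}\log\tfrac1\eps}\,\Big).
\]
\end{theorem}

\begin{proof}
The exponential factor is $e^{-2\ell\sqrt\theta}$. Write $\rho=\rho(g)$ and
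$\Sz=\Sz(g)$. It suffices to prove
\begin{equation}
\label{eq:twoclaims}
\limsup e^{2\ell\sqrt\theta}(\rho_+-\rho_-)\le4\Sz,\qquad
\liminf e^{2\ell\sqrt\theta}|\rho_\pm-\rho|\ge2\Sz,
\end{equation}
because $\rho_-\le\rho\le\rho_+$.

\emph{Step 1: upper bound.} Szeg\H{o}'s theorem \cite[Ch.~2]{simon} states that,
for a finite positive measure $\sigma$ on the unit circle with normalized arc
length $m$, the infimum of $\int|p|^2d\sigma$ over polynomials with $p(0)=1$ is
$\exp\int\log(d\sigma_{\rm ac}/dm)\,dm$. Lift $\nu$ evenly to the imaginary axis
by $\zeta=\pm i\sqrt s$, and transport it to the circle by
\[
\zeta\longmapsto\frac{\sqrt\theta-\zeta}{\sqrt\theta+\zeta}
=-1+2\sqrt\theta\int_0^\infty e^{-x\sqrt\theta}e^{-x\zeta}\,dx.
\]
The same operations take $\mu_\theta$ to $m$. Riemann sums of the last integral
converge boundedly and pointwise on $\Re\zeta\ge0$. Hence for each $\eta>0$ there
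is a finite sum $p(\zeta)=\sum_ja_je^{-x_j\zeta}$, with $x_j\ge0$, such that
\[
p(\sqrt\theta)=1,\qquad \int|p(i\sqrt s)|^2\,\nu(ds)\le\Sz+\eta.
\]
The lifted measure is even, so we may average $p$ with
$\overline{p(\bar\zeta)}$ and take the $a_j$ real. Put
\[
U_1(s)=\sum_ja_j\cos\big((\tfrac X2-x_j)\sqrt s\big),\qquad
U_2(s)=\sum_ja_j\sin\big((\tfrac X2-x_j)\sqrt s\big).
\]
Then $U_1^2+U_2^2=|p(i\sqrt s)|^2$. For small $\eps$, each square is a linear
combination of the functions $\cos(x\sqrt s)$, $0\le x\le X$, and the absolute
values of its coefficients sum to at most $(\sum|a_j|)^2$. Evaluation at
$s=-\theta$ turns $\cos(x\sqrt s)$ into $\cosh(x\sqrt\theta)$, and
\[
U_1^2(-\theta)=(\tfrac14+o(1))e^{2\ell\sqrt\theta},\qquad
U_2^2(-\theta)=-(\tfrac14+o(1))e^{2\ell\sqrt\theta}.
\]
Take the corresponding linear combinations of \eqref{eq:inside} and discard the
nonnegative integral against $\widetilde\nu$. Uniformly over compatible $\tg$,
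\[
U_i^2(-\theta)\big(\rho(\tg)-\rho\big)\ge-\int U_i^2\,d\nu-o(1),\qquad i=1,2.
\]
The case $i=1$ bounds $\rho-\rho_-$ and the case $i=2$ bounds $\rho_+-\rho$.
Adding the bounds and letting $\eta\to0$ proves the first part of
\eqref{eq:twoclaims}.

\emph{Step 2: ingredients of the lower bound.} Assume $\Sz>0$, since otherwise
there is nothing more to prove. Let $w$ be the density of
$(s+\theta)\nu_{\rm ac}$. Since $\int\log s\,d\mu_\theta=\log\theta$, we have
$\Sz=\pi\exp\int\log w\,d\mu_\theta$. Fix $\delta>0$, an integer $N\ge1$ and
$\eta\in(0,1)$. We construct four functions that do not depend on $\eps$.

First, $w_\delta(s)=w(s)/(1+\delta s)$ is integrable and
$\log w_\delta\in L^1(\mu_\theta)$. Let $D$ be the outer function on $\D$ with
$|D(-s\pm i0)|=\pi w_\delta(s)$ and $D(\theta)>0$. Then $D\in\HH$, and
$D(\theta)\uparrow\Sz$ as $\delta\downarrow0$. For $k>0$ let $U(k)$ be the value
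of $iD/|D|$ at $-k^2+i0$.

Second, let
\[
Q_+(\omega)=2\sum_{j=1}^N\Big(1-\frac j{N+1}\Big)\omega^{j-1},\qquad
Q_-(\omega)=-Q_+(-\omega).
\]
Then $Q_\pm(0)=\pm2N/(N+1)$. Positivity of the Fej\'er kernel gives
\begin{equation}
\label{eq:fejer}
\Re\big(\omega Q_\pm(\omega)\big)\ge-1\qquad(|\omega|=1).
\end{equation}

Third, extend $U$ from $(0,K)$ to a $2K$-periodic function with
$U(-k)=\overline{U(k)}$. Its Fej\'er means have real coefficients, are bounded
by one, and converge in measure. Taking $K$ and then the order of the mean
large, we obtain a finite sum $V(\zeta)=\sum_{|j|\le J}v_je^{j\pi\zeta/K}$ with
real $v_j$, and a set $E\supset[K^2,\infty)$, such that
\[
|V(ik)|\le1\ \ (k\in\R),\qquad |V(ik)-U(k)|\le\eta\ \ (k>0,\ k^2\notin E),\qquad
\mu_\theta(E)^\eta\le\eta^2.
\]

Fourth, we remove the exceptional set $E$ by an analytic cutoff that is almost
real. Let $H$ be analytic on $\D$ and real on $(0,\infty)$, with $\Re H$ the
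bounded harmonic function whose boundary value at $-s\pm i0$ is $\mathbf 1_E(s)$.
Then $\Re H>0$ and $H(\theta)=\mu_\theta(E)$. The function
$\psi=(1+\eta^{-1}H^\eta)^{-1}$ satisfies
\[
|\psi|\le1,\qquad |\arg\psi|\le\frac{\pi\eta}2,\qquad
\psi(\theta)\ge\frac1{1+\eta},\qquad |\psi(-s+i0)|\le\eta\ \text{ for a.e. }s\in E.
\]

\emph{Step 3: positivity.} For large $\ell$, the function
$V(\sqrt z)e^{-2\ell\sqrt z}$ is bounded on $\D$, and hence bounded by one by the
maximum principle. Therefore
\[
A_\pm(z)=D(z)\,\psi(z)\,Q_\pm\big(V(\sqrt z)e^{-2\ell\sqrt z}\big)
\]
belongs to $\HH$, with norm bounded independently of $\eps$. Evaluating $\psi$
and $W$ at $-k^2+i0$, we have
\[
j_{A_\pm W}(k^2)=w_\delta(k^2)\,
\Re\Big[U(k)\,\psi\,W\,Q_\pm\big(V(ik)e^{-2i\ell k}\big)\Big].
\]
If $k^2\in E$, the bracket is $O_N(\eta)$. If $k^2\notin E$, then $k<K$, so
$W=e^{-2i\ell k}+o(1)$ uniformly. For small $\eps$ the bracket is then
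$|\psi|\,\omega Q_\pm(\omega)+O_N(\eta)$, where $\omega=U(k)e^{-2i\ell k}$ has
modulus one. By \eqref{eq:fejer},
\[
j_{A_\pm W}\ge-(1+C_N\eta)\,w\qquad\text{a.e.},
\]
where $C_N$ depends only on $N$.

Use $A=A_\pm/(1+C_N\eta)$ in \eqref{eq:perturb}. The resulting measure is
nonnegative, and for small $\eps$ its kernel satisfies \eqref{eq:strong}. Since
$V(\sqrt\theta)e^{-2\ell\sqrt\theta}\to0$, its mass is
\[
\rho\pm\Big(\frac{2N}{N+1}\,\frac{D(\theta)\psi(\theta)}{1+C_N\eta}+o(1)\Big)
e^{-2\ell\sqrt\theta},
\]
which is eventually less than $M$. Letting $\eps\to0$, then $\eta\to0$, then
$N\to\infty$ and $\delta\to0$ proves the second part of \eqref{eq:twoclaims}.
\end{proof}

\begin{corollary}[Fractional atoms, rational fits and networks]
\label{cor:szego}
Fix $\theta>0$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=0.85cm]
\item For the atom \eqref{eq:atom} with $\rho<M$,
$\rho_\pm=\rho\pm(2\rho\sin\pi\alpha+o(1))e^{-2\ell\sqrt\theta}$.
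\item Theorem~\ref{thm:szego} remains true when the competitors $\tg\in\K_\theta$
are restricted to positive rational kernels, with any finite number of poles.
\item Let $g$ be a fixed network kernel with $G$ irreducible and $\|G\|<M$. Let
$u,v$ be left and right Perron vectors of $G$ with $u^\top v=1$. Then
\[
\rho_\pm=\rho(g)\pm\Big(2\sum_{i,j}u_iv_j\Sz(g_{ij})+o(1)\Big)e^{-2\ell\sqrt\theta}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), insert \eqref{eq:atom} into the definition of $\Sz$. For (b), the map
$r\mapsto re^{-rt}$ is bounded and continuous from $(0,\infty)$ to
$L^1(0,\infty)$. Every kernel in $\K_\theta$ is therefore an $L^1$ limit of
positive rational kernels in $\K_\theta$ of the same mass. Apply this to the
competitors at precision $\eps/2$ and use Lemma~\ref{lem:norms}. For (c), apply
the theorem to each entry, using Remark~\ref{rem:norms}. All entries can be
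perturbed at once. The Perron root is monotone in the entries and is
differentiable at $G$ with gradient $(u_iv_j)$.
\end{proof}

Part (b) says that the worst branching error among accurate positive rational
fits equals, to leading order, the ambiguity of the data.

\section{The frontier of certifiable stability}
\label{sec:frontier}

A sound certificate may declare stability only if no kernel with $\rho\ge1$ is
compatible with the data. The largest margin at which this can fail is
\[
m_*(\theta,\eps,q)=\sup\big\{1-\rho(g):\ \rho(\tg)\ge1,\ d_T(g,\tg)\le\eps\big\},
\]
where $g$ and $\tg$ range over undirected network kernels on $q$ nodes.

\begin{theorem}[Certification frontier]
\label{thm:frontier}
As $\eps\to0$, uniformly in $q\ge1$ and $0<\theta\le\theta_0$,
\[
m_*(\theta,\eps,q)=(1+o(1))\,
\sech^2\sqrt{\tfrac{2\theta T}{\pi}\log\tfrac1\eps}.
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $g,\tg$ satisfy \eqref{eq:weak}, with $\rho(\tg)\ge1$, and
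let $v\ge0$ be a unit Perron vector of $\int\tg$. The scalar kernels $v^\top gv$
and $v^\top\tg v$ lie in $\K_\theta$ and satisfy \eqref{eq:weak}. Their masses
obey $r\le\rho(g)$ and $\widetilde r\ge1$. Put $Z=\cosh(X\sqrt\theta)$. At $x=X$,
\eqref{eq:inside} gives $Z(\widetilde r-r)\le\widetilde r+r+o(1)$. Hence
$(Z+1)r\ge Z-1-o(1)$, and
\[
1-\rho(g)\le1-r\le\frac{2+o(1)}{Z+1}=(1+o(1))\sech^2(\ell\sqrt\theta).
\]

\emph{Lower bound.} Let $\chi(z)=(1-1/\ell)(1+\sqrt z/\ell)^{-2}$. For
$0<a\le\sqrt\theta$ put
\[
A_\pm=\pm\frac{2a}{\sqrt z}\,\frac{\chi}{1\mp\chi W},
\qquad\text{so that}\qquad
\frac a{\sqrt z}+A_\pm W=\frac a{\sqrt z}\,\frac{1\pm\chi W}{1\mp\chi W}.
\]
Since $|\chi W|\le1-1/\ell$, we have $A_\pm\in\HH$ and
$\|A_\pm\|_{\HH}\le2\pi a\ell^2$. Apply \eqref{eq:perturb} with $A_\pm$ to the
kernel $g_0(t)=a(\pi t)^{-1/2}e^{-\theta t}$, for which
$(s+\theta)\nu(ds)=a\,ds/(\pi\sqrt s)$. The new measures satisfy
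\[
(s+\theta)\nu_\pm(ds)=\frac a{\pi\sqrt s}\,
\Re\frac{1\pm\chi W}{1\mp\chi W}(-s+i0)\,ds\ \ge0.
\]
For small $\eps$, their kernels $g_\pm$ are within $\eps/2$ of $g_0$ on $(0,T]$.
Their masses are $a\theta^{-1/2}(1\pm y)/(1\mp y)$, where
\[
y=\chi(\theta)W(\theta)=(1+o(1))e^{-2\ell\sqrt\theta}\in(0,1)
\]
uniformly in $\theta$. Choose $a=\sqrt\theta\,(1-y)/(1+y)$. Then $\rho(g_+)=1$ and
\[
1-\rho(g_-)=\frac{4y}{(1+y)^2}=(1+o(1))\sech^2(\ell\sqrt\theta).
\]
For $q>1$, multiply $g_\pm$ by any symmetric nonnegative matrix of norm one.
\end{proof}

\begin{remark}[What the frontier says]
The lower bound holds on every prescribed nonzero weighted undirected graph, so
knowing the graph does not move the frontier. Uniformity in $\theta$ covers the
whole crossover. If the longest allowed relaxation time $1/\theta$ is much
smaller than $T\log(1/\eps)$, then $m_*\to0$. If it is much larger, then
$m_*\to1$.
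\end{remark}

\section{Untempered memory at criticality}
\label{sec:heavy}

In $\K_0$ we always have $\rho_+=M$, since one can add $(M-\rho)re^{-rt}$ with
$r$ arbitrarily small. Inference is therefore one-sided, in the sense of Donoho
\cite{donoho}. The lower endpoint still has exact asymptotics.

\begin{theorem}[Hidden mass of a power-law tail]
\label{thm:heavy}
Let $g\in\K_0$ have $\nu(ds)=w(s)\,ds$. Suppose that, for some $b,\gamma,c_0,N>0$,
\[
w(s)\sim\frac{b\,s^{\gamma-1}}{\Gamma(\gamma)}\quad(s\downarrow0),\qquad
w(s)\ge\frac{c_0\,s^{\gamma-1}}{(1+s)^N}\quad(s>0).
\]
In particular $\int_t^\infty g\sim bt^{-\gamma}$. Then, as $\eps\to0$,
\[
\rho(g)-\rho_-(g,\eps)\sim b\,\Gamma(1+\gamma)
\Big(\frac{2\pi}{T\log(1/\eps)}\Big)^{\gamma}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:rest}. The critical kernel with
$\widehat g(\xi)=(1+\xi^\gamma)^{-1}$, $0<\gamma<1$, satisfies the hypotheses with
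$b=1/\Gamma(1-\gamma)$. For $\gamma=1/2$, its data are compatible with stable
systems of margin up to $(1+o(1))/\ell$, and with none of larger margin.

\section{Noisy trajectories and Hawkes records}
\label{sec:stat}

We consider two experiments for a scalar kernel $g\in\K_\theta$.
\begin{enumerate}[label=(E\arabic*),leftmargin=1.2cm,itemsep=2pt]
\item One observes $dY_i=(\mathcal S_gf_i)\,dt+dB_i$ on $[0,T]$ for $i\le n$. The
$B_i$ are independent Brownian motions. Each forcing satisfies
$\|f_i\|_{L^2}\le1$ and may be chosen after seeing the earlier trajectories.
\item One observes $n$ independent Hawkes processes on $[0,T]$, each with empty
past and intensity $1+\int_{[0,t)}g(t-v)\,N(dv)$.
\end{enumerate}

\begin{corollary}[Exact statistical constants]
\label{cor:stat}
In either experiment, put $x_n=\sqrt{\theta T\log n/\pi}$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=0.85cm]
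\item Let $\theta=\theta_n\in(0,\theta_0]$, $m_n\in(0,1]$ and $\eta>0$. Consider
testing $\rho\ge1$ against $\rho\le1-m_n$ in $\K_\theta$. If
$m_n\ge(1+\eta)\sech^2x_n$, there are tests whose two worst-case error
probabilities tend to zero. If $m_n\le(1-\eta)\sech^2x_n$, these probabilities
sum to at least $1-o(1)$ for every procedure.
\item Fix $\theta>0$. There are confidence intervals for $\rho$ whose coverage
tends to one uniformly on $\K_\theta$ and whose length, under each $g$, is at
most $(4\Sz(g)+o(1))e^{-2x_n}$ with probability tending to one. Conversely, let
intervals have coverage at least $1-\beta-o(1)$ uniformly on $\K_\theta$. Under
each $g$ with $\rho(g)<M$, their length is at least $(4\Sz(g)-o(1))e^{-2x_n}$ with
probability at least $1-2\beta-o(1)$.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:rest}. For fixed $\theta$ and $m\to0$, the
boundary in (a) gives
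\[
\log n\sim\frac{\pi}{4\theta T}\log^2\frac1m.
\]
No number of records polynomial in $1/m$ is enough, however the forcings are
designed.

\section{Discussion and limitations}
\label{sec:discussion}

The results separate what a finite window establishes from what a parametric
model supplies. An interval asymptotically shorter than those of
Corollary~\ref{cor:stat}(b) must rely on more than complete monotonicity and the
bound on relaxation times. Assuming a single fractional atom, as in
\cite{flno}, is such an additional assumption. The results also compare ways of
collecting data. Since $T$ and $n$ enter through $T\log n$, doubling the window
has the same leading effect as squaring the number of records.

The constant in Theorem~\ref{thm:szego} vanishes when Szeg\H{o}'s condition
fails. This happens for finite exponential sums, for kernels whose spectrum
starts strictly above $\theta$, and for shifted Omori kernels, whose spectral
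density decays exponentially. In these cases we prove that the uncertainty is
$o(e^{-2\ell\sqrt\theta})$ but do not determine its order. Shifted Omori kernels
also fall outside Theorem~\ref{thm:heavy}. Theorem~\ref{thm:frontier} is a
statement about the whole class and needs no such condition.

All formulas are asymptotic at fixed $T$, and the error terms in our proofs
decay slowly. We treat linear, nonnegative excitation with known damping or
known baseline. Uniformity in graph size is proved only for undirected
networks. The statistical procedures establish what is attainable, and we do
not study their computational cost.

\appendix

\section{Proofs of Theorems \ref{thm:inside} and \ref{thm:outside}}
\label{app:horizon}

Rescaling time replaces $(\theta,s,\ell)$ by $(T\theta,Ts,\ell/\sqrt T)$ and
multiplies the bound in \eqref{eq:weak} by $T^{-3}$. The estimates below absorb
constant factors, locally uniformly in $T$. We therefore take $T=1$, so that
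$\ell^2=2L/\pi$.

\subsection*{Theorem \ref{thm:inside}}

Set
\[
\beta=L^{-1/3},\qquad \tau=\beta/2,\qquad X=2\ell-L^{-1/12}.
\]
Let $\Delta=\widetilde\nu-\nu$, $u=\tg-g$, and
$v(t)=e^{\theta t}u(t)=\int(s+\theta)e^{-st}\Delta(ds)$.

\emph{Continuation to complex times.} The functions $u$ and $v$ are analytic on
$\Re t>0$. There $|Iu|\le4M$ and $|Iv|\le2M(2+\theta|t|)$, so $I^4u$ and $I^4v$
are bounded by $C|1+t|^4$. Integration by parts gives
$I^4v=(1-\theta I)^4(e^{\theta t}I^4u)$. Hence $I^4u$ and $I^4v$ are both bounded
by $C\eps$ on $(0,1]$.

The harmonic measure of $(0,1]$ in the right half-plane slit along this segment
is $\omega(t)=\frac2\pi\Re\arcsin(1/t)$. For $\Re\zeta>0$,
\[
\Re\arcsin\zeta\ge\sin(\Re\arcsin\zeta)=\frac{|\zeta+1|-|\zeta-1|}2
=\frac{2\Re\zeta}{|\zeta+1|+|\zeta-1|}\ge\frac{\Re\zeta}{\sqrt{1+|\zeta|^2}}.
\]
Thus $\omega\ge\frac2\pi\omega_0$, where $\omega_0(t)=\Re t/(|t|^2+\frac12)$. The
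two-constants theorem, applied after division by $(1+t)^4$, gives
\[
|I^4u(t)|+|I^4v(t)|\le C|1+t|^4e^{-\ell^2\omega_0(t)}.
\]
The function $\omega_0$ is globally Lipschitz. Cauchy's estimates on discs of
radius $1/L$ therefore give
\begin{equation}
\label{eq:complex}
|Iu(t)|+|v(t)|\le CL^4|1+t|^4e^{-\ell^2\omega_0(t)},\qquad \Re t\ge2/L.
\end{equation}

Let $t=\tau+1/p$ with $\Re p=\beta$, or let $t=\tau$. Then
$|t-\tau|^2=(\Re t-\tau)/\beta$, and so
\[
|t|^2+\tfrac12=(\beta^{-1}+\beta)\Re t-\tau^2.
\]
It follows that $\omega_0(t)\ge\beta/(1+\beta^2)\ge\beta-\beta^3$. Since
$\ell^2\beta^3=2/\pi$ and $|t|\le\tau+1/\beta$, \eqref{eq:complex} yields
\begin{equation}
\label{eq:circle}
|Iu(\tau)|+\sup_{\Re p=\beta}|v(\tau+1/p)|\le L^Ce^{-\beta\ell^2}.
\end{equation}

\emph{Transmutation.} For $y,s\ge0$ we have the absolutely convergent inverse
Laplace formula
\[
\frac{\sin(y\sqrt s)}{\sqrt s}
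=\frac{\sqrt\pi}{2\pi i}\int_{\Re p=\beta}e^{py^2/4}\,p^{-3/2}e^{-s/p}\,dp,
\]
which can be checked by expanding $e^{-s/p}$ in powers of $s$. Define
\[
S(y)=\int\frac{\sin(y\sqrt s)}{\sqrt s}\,(s+\theta)e^{-\tau s}\Delta(ds)
=\frac{\sqrt\pi}{2\pi i}\int_{\Re p=\beta}e^{py^2/4}\,p^{-3/2}\,v(\tau+1/p)\,dp.
\]
By \eqref{eq:circle}, for $0\le y\le2\ell$,
\[
|S(y)|\le L^Ce^{-\beta(\ell^2-y^2/4)}\le L^Ce^{-\beta\ell(2\ell-y)/2}.
\]

\emph{Conclusion.} We use the two identities
\begin{gather*}
\rho(\tg)-\rho(g)=Iu(\tau)+\int e^{-\tau(s+\theta)}\Delta(ds),\\
\cosh(x\sqrt\theta)-\cos(x\sqrt s)
=(s+\theta)\int_0^x\cosh\big((x-y)\sqrt\theta\big)\frac{\sin(y\sqrt s)}{\sqrt s}\,dy.
\end{gather*}
They show that the difference in \eqref{eq:inside} equals
\[
\cosh(x\sqrt\theta)\,Iu(\tau)
+e^{-\tau\theta}\int_0^x\cosh\big((x-y)\sqrt\theta\big)S(y)\,dy.
\]
The first term is at most $L^C\exp(2\ell\sqrt{\theta_0}-\beta\ell^2)$ in modulus,
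and $\beta\ell^2\asymp L^{2/3}$. For large $L$ we have
$\beta\ell/2\ge\sqrt{\theta_0}$, so the second term is at most
$L^C\exp(-\beta\ell(2\ell-X)/2)$, and $\beta\ell(2\ell-X)\asymp L^{1/12}$. Both terms
are $o(e^{-L^{1/13}})$. \qed

\subsection*{Theorem \ref{thm:outside}}

\emph{The phase.} Let $\kappa=\ell^2+4\log\ell$, and let $\Omega$ be $\D$ with the
two vertical slits $\pm i[2\kappa,\infty)$ removed. The cosine maps the strip
$0<\Re\varphi<\pi/2$ conformally onto $\{\Re w>0\}\setminus[1,\infty)$, and
$w\mapsto\kappa(1/w-w)$ maps that domain conformally onto $\Omega$. We can
therefore define an analytic function $\Phi$ on $\Omega$, real on $(0,\infty)$, by
\begin{equation}
\label{eq:phase}
z=\kappa\sin\varphi\tan\varphi,\qquad \Phi(z)=\kappa(\varphi+\tan\varphi).
\end{equation}
It has four properties.
\begin{enumerate}[label=(\alph*),leftmargin=0.85cm,itemsep=2pt]
\item $\Re\Phi>0$ on $\Omega$, because $\Re\tan\varphi>0$ on the strip.
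\item Both sides of the vertical slits correspond to $\varphi=\pi/2+iy$ with
$y\ne0$. There $\tan\varphi$ is purely imaginary, so $\Re\Phi=\pi\kappa/2$. Also
$\Phi'(z)=1/\sin\varphi$ has modulus at most one there.
\item The half-plane $\Re z>0$ corresponds to $|\cos\varphi|<1$, a bounded part
of the strip. Since $\Re\sin\varphi\ge0$, the function
\[
\Phi(z)-z=\kappa\Big(\varphi+\frac{\sin\varphi\cos\varphi}{1+\sin\varphi}\Big)
\]
is bounded on $\Re z>0$.
\item Expanding \eqref{eq:phase} at $\varphi=0$ gives
$\Phi(z)=2\sqrt{\kappa z}+O(|z|^{3/2}\kappa^{-1/2})$ for small $|z|/\kappa$. Since
$\sqrt\kappa-\ell\to0$, we get $\Phi(z)-2\ell\sqrt z\to0$ uniformly on bounded
sets.
\end{enumerate}

\emph{Removing the slits.} Put $F(z)=e^{-\Phi(z)}(1+\sqrt z/\kappa)^{-2}$, so that
$|F|\le1$ by (a). Let $J(y)$ be the limit of $F$ at $iy$ from the right minus its
limit from the left. Then $J$ is continuous, vanishes for $|y|\le2\kappa$, and
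satisfies $J(-y)=\overline{J(y)}$. By (b),
\[
|J(y)|+|J'(y)|\le\frac{Ce^{-\pi\kappa/2}}{1+|y|/\kappa^2}\qquad(|y|>2\kappa).
\]
Plancherel's theorem and the Cauchy--Schwarz inequality give
$J(y)=\int_\R e^{-iyt}h(t)\,dt$ for a real function $h$ with
\[
\|h\|_1\le C(\|J\|_2+\|J'\|_2)\le C\kappa e^{-\pi\kappa/2}\le C\eps\,\ell^{2-2\pi}.
\]
Define
\[
E(z)=\int_0^\infty e^{-zt}h(t)\,dt\quad(\Re z>0),\qquad
E(z)=-\int_{-\infty}^0e^{-zt}h(t)\,dt\quad(\Re z<0).
\]
Then $|E|\le\|h\|_1$, and $E$ has the same jump across the imaginary axis as $F$.
By Morera's theorem,
\[
W=\frac{F-E}{1+\|h\|_1}
\]
extends analytically to $\D$. It is real on $(0,\infty)$, continuous up to each
side of the cut, and satisfies (i). Property (ii) follows from (d), because
$\|h\|_1e^{K\ell}\to0$ for each fixed $K$.

\emph{Causality.} By (c), on $\Re z>0$ we have $F(z)=e^{-z}B(z)$ with $B$ bounded
and analytic. For $A\in\HH$ let
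\[
a(t)=\int_0^\infty e^{-st}j_A(s)\,ds,\qquad u(t)=\int_0^\infty e^{-st}j_{AW}(s)\,ds.
\]
These functions are bounded and continuous on $[0,\infty)$, with
$|a|\le\|A\|_{\HH}/\pi$. By \eqref{eq:stieltjes}, their Laplace transforms are $A$
and $AW$. Hence the continuous function
\[
(1+\|h\|_1)\,u+a*(h\mathbf 1_{(0,\infty)})
\]
has Laplace transform $e^{-z}A(z)B(z)$. Since $|A(z)|\le\|A\|_{\HH}/(\pi|z|)$ on
$\Re z>0$, the product $AB$ lies in $H^2(\Re z>1)$. By the Paley--Wiener theorem,
the displayed function vanishes on $[0,1]$. Thus $|u|\le\|h\|_1\|A\|_{\HH}/\pi$ on
$[0,1]$. This proves (iii), since $2-2\pi<-4$. \qed

\section{Remaining proofs}
\label{app:rest}

\subsection*{Theorem \ref{thm:heavy}}

We use the following extremal property from the theory of homogeneous de
Branges spaces \cite{hv}. For $\gamma>0$, every entire function $F$ of
exponential type at most $2$ that is nonnegative on $\R$ satisfies
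\begin{equation}
\label{eq:hv}
\int_\R F(k)|k|^{2\gamma-1}dk\ge4^\gamma\Gamma(\gamma)\Gamma(\gamma+1)F(0).
\end{equation}
Equality holds for $F_\gamma(k)=[\Gamma(\gamma+1)(2/k)^\gamma J_\gamma(k)]^2$, where
$J_\gamma$ is the Bessel function. The expression in brackets is the normalized
reproducing kernel at the origin for functions of type at most one in
$L^2(|k|^{2\gamma-1}dk)$.

\emph{Upper bound.} By Poisson's integral for $J_\gamma$, the function $F_\gamma$
is the cosine transform of a probability measure on $[0,2]$. Averaging
\eqref{eq:inside} with $\theta=0$, and discarding the integral against
$\widetilde\nu$, gives
\[
\rho(g)-\rho(\tg)\le\int_0^\infty F_\gamma\big(\tfrac X2\sqrt s\big)w(s)\,ds
+e^{-L^{1/13}}.
\]
We have $F_\gamma(k)\le C(1+|k|)^{-2\gamma-1}$. For small fixed $s_0$, the range
$s\ge s_0$ thus contributes $O(\ell^{-2\gamma-1})$. On $s<s_0$, rescale and use
dominated convergence with the equality case of \eqref{eq:hv}. The right-hand
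side is asymptotic to $b\,\Gamma(1+\gamma)4^\gamma\ell^{-2\gamma}$, as required.

\emph{Duality.} Let $\mathcal C$ be the convex set of signed measures $\Delta$ on
$(0,\infty)$ with $\nu+\Delta\ge0$ and $\int(1+s)\,d|\Delta|<\infty$. Put
$\Lambda\Delta(t)=\int se^{-st}\Delta(ds)$. For $e\in C[0,T]$ let
\[
\mathcal V(e)=\sup\Big\{-\int d\Delta:\ \Delta\in\mathcal C,\
\|\Lambda\Delta-e\|_\infty\le\eps\Big\},\qquad h=\mathcal V(0).
\]
Thus $h$ is the largest loss of mass allowed by \eqref{eq:strong}, and
$h\le C\ell^{-2\gamma}$ by the upper bound.

The function $\mathcal V$ is concave and takes values in $[0,\rho(g)]$ on the
ball $\|e\|_\infty\le\eps$. It therefore has a supergradient at zero: there is a
signed measure $\sigma$ on $[0,T]$ with $\mathcal V(e)\le h-\int e\,d\sigma$. Take
$e=\Lambda\Delta-y$ and maximize over $\|y\|_\infty\le\eps$. This gives
\[
-\int P\,d\Delta+\eps\|\sigma\|\le h\quad(\Delta\in\mathcal C),\qquad
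P(s)=1-s\int_{[0,T]}e^{-st}\sigma(dt).
\]
Choosing large point masses for $\Delta$ shows that $P\ge0$ on $(0,\infty)$.
Choosing $\Delta=-\nu|_{(0,K)}$ and letting $K\to\infty$ gives
\begin{equation}
\label{eq:dual}
\int P\,d\nu+\eps\|\sigma\|\le h.
\end{equation}
Note that $P$ is entire and $P(0)=1$.

\emph{The dual function is asymptotically band-limited.} Let
$A(z)=z^{\gamma-1}(1+\sqrt z)^{-N'}$, with $N'$ so large that $A\in\HH$ and
$|A(-s+i0)|\le Cw(s)$. Put $j=j_{AW}$, so that $|j|\le Cw$. We have
\[
\frac{P(s)-P(-z)}{s+z}
=-\int_{[0,T]}\Big(e^{-st}+z\int_0^te^{z(t-v)}e^{-sv}dv\Big)\sigma(dt).
\]
Integrate this against $j(s)\,ds$, and use \eqref{eq:stieltjes},
Theorem~\ref{thm:outside}(iii) and \eqref{eq:dual}. For nonreal $z$ with
$|z|\le1$ we obtain
\[
|P(-z)A(z)W(z)|\le\int_0^\infty\frac{P(s)|j(s)|}{|s+z|}\,ds+C\eps\|\sigma\|
\le\frac{Ch}{|\Im z|}.
\]
Let $P_\eps(y)=P(y/\ell^2)$. By Theorem~\ref{thm:outside}(ii), for each $R$ and all
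sufficiently small $\eps$,
\[
|P_\eps(y)|\le\frac{C|y|^{1-\gamma}e^{2|y|^{1/2}}}{|\Im y|},\qquad |y|\le R,
\]
with $C$ independent of $R$. The logarithm of the right-hand side is locally
integrable in the plane. The sub-mean inequality for $\log|P_\eps|$ on unit discs
therefore gives
\[
|P_\eps(y)|\le C(1+|y|)^Ce^{2|y|^{1/2}},\qquad |y|\le R-1.
\]
By Montel's theorem, every sequence $\eps\to0$ has a subsequence along which
$P_\eps$ converges locally uniformly to an entire function $P_0$. The function
$F(k)=P_0(k^2)$ has type at most $2$, is nonnegative on $\R$, and has $F(0)=1$.
Along this subsequence, \eqref{eq:dual}, Fatou's lemma and \eqref{eq:hv} give
\[
\liminf\ell^{2\gamma}h\ge\frac b{\Gamma(\gamma)}\int_0^\infty P_0(y)y^{\gamma-1}dy
=\frac b{\Gamma(\gamma)}\int_\R F(k)|k|^{2\gamma-1}dk\ge b\,4^\gamma\Gamma(1+\gamma).
\]
Since $4/\ell^2=2\pi/(TL)$, the theorem follows. \qed

\subsection*{Corollary \ref{cor:stat}}

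For $\eps=n^{-1/2}$ we have $\ell\sqrt\theta=x_n$. By Remark~\ref{rem:norms}, powers
of $\log n$ in $\eps$ do not matter.

\emph{Confidence sets.} In (E1), use the constant forcing $f_i=T^{-1/2}$. The
average of the $Y_i$ equals $T^{-1/2}I^2R_g$ plus $n^{-1/2}$ times a Brownian
motion. Let $\mathcal C_n$ consist of the kernels $\tg\in\K_\theta$ for which
$T^{-1/2}I^2R_{\tg}$ is uniformly within $n^{-1/2}\log n$ of this average. The true
kernel lies in $\mathcal C_n$ with probability tending to one, uniformly in $g$.
By Lemma~\ref{lem:norms}, any two members satisfy \eqref{eq:weak} with
$\eps=Cn^{-1/2}\log n$.

In (E2), keep the records whose first event occurs before time $1/\log n$. With
probability tending to one, there are at least $n/(2\log n)$ of them. In each,
the gap between the first two events has survival function $e^{-t-Ig(t)}$,
which is observable for $t\le T_n=T-1/\log n$. Let $\mathcal C_n$ consist of the
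kernels in $\K_\theta$ whose survival function is uniformly within
$n^{-1/2}\log n$ of the empirical one on $[0,T_n]$. The
Dvoretzky--Kiefer--Wolfowitz inequality gives uniform coverage tending to one.
All these survival functions are at least $e^{-T-M}$, so any two members satisfy
\eqref{eq:weak} on $[0,T_n]$ with $\eps=Cn^{-1/2}\log n$. Replacing $T$ by $T_n$
changes $\ell$ by $o(1)$, and Theorem~\ref{thm:inside} is locally uniform in $T$.

In both experiments, declare stability if $\mathcal C_n$ contains no kernel with
$\rho\ge1$, and take the smallest closed interval containing $\rho(\mathcal C_n)$ as
the confidence interval. The upper bounds in the proofs of
Theorems~\ref{thm:frontier} and~\ref{thm:szego} give the positive statements in
(a) and (b).

\emph{Lower bounds.} Suppose that $g,\tg$ satisfy \eqref{eq:strong} with
$\eps=n^{-1/2}/\log n$. In (E1), the chain rule bounds the Kullback--Leibler
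divergence by $n\,d_T(g,\tg)^2/2=o(1)$ for every adaptive design. In (E2), the
likelihood formula for point processes \cite{dvj} bounds it by
\[
n\,\mathbb E_g\int_0^T\frac{(\lambda-\widetilde\lambda)^2}{\widetilde\lambda}\,dt
\le nT\eps^2\,\mathbb E_gN([0,T])^2,
\]
where $\lambda$ and $\widetilde\lambda\ge1$ are the two intensities. The second moment
is finite. Indeed, choose $p$ with $\widehat g(p)<1$ and give weight $e^{-pt}$ to
a point at lag $t$ in a cluster. The total weight of the cluster has second
moment $(1-\widehat g(p))^{-2}(1-\widehat g(2p))^{-1}$. This bound is uniform over
the reference kernels $g_0\le Ct^{-1/2}$ in the proof of
Theorem~\ref{thm:frontier}.

By Pinsker's inequality, the two kernels $g_\pm$ of that proof generate laws
within $o(1)$ of the law under $g_0$ in total variation. This proves the negative
statement in (a). In the same way, the proof of Theorem~\ref{thm:szego} gives two
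kernels with masses $\rho(g)\pm(2\Sz(g)-o(1))e^{-2x_n}$ whose laws are within $o(1)$
of the law under $g$. Under $g$, an interval with the stated coverage contains
both masses with probability at least $1-2\beta-o(1)$. This proves the negative
statement in (b). \qed

\end{document}
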